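# Faster Learning of Linear Perceptrons: The Exponent $1/(4\mu^2)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A half-space learning algorithm is $\mu$-margin successful if, on every sample, its output classifies correctly at least as many points as any half-space classifies correctly with margin $\mu$. Ben-David and Simon showed that this can be achieved on $m$ points by testing about $m^{4/\mu^4}$ candidates. The best bound since then, which comes from the Perceptron mistake bound, is about $m^{1/\mu^2}$. We give a randomized $\mu$-margin successful algorithm that tests $m^{1/(4\mu^2)+o(1)}$ candidates, essentially the fourth root of that number, and spends linear time on each. The candidates are generated without reading the labels, and any method with this property needs $\Omega(m^{\lfloor 1/(4\mu^2)\rfloor})$ of them. We also show that the earlier exhaustive searches cannot be refined to reach our exponent. A list that can reproduce the correct classifications of every large-margin half-space may need $m^{1/(e\mu^2)-1}$ members.

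## 1 Introduction

We study the time needed to fit a half-space to $m$ labeled points of $\Re^n$ that need not be linearly separable. Maximizing the number of agreements is NP-hard, even approximately [1]. Ben-David and Simon [2] therefore proposed to compare the output with half-spaces that receive credit only for points classified with margin $\mu$. They called an algorithm that always meets this benchmark *$\mu$-margin successful*. Their main theorem provides such an algorithm, running in polynomial time for every fixed $\mu>0$, which inspects all subsamples of size at most $1+\lceil 4/\mu^4\rceil$. They also showed that the time cannot be polynomial in $1/\mu$ unless P=NP.

The exponent is now known to be of order $1/\mu^2$. Har-Peled, Roth and Zimak [7] obtained agnostic learners from small coresets. For hyper-planes through the origin, Novikoff's mistake bound [12] shows that it suffices to try all sums of at most $1/\mu^2$ signed, normalized examples. Diakonikolas, Kane and Manurangsi [6] turned any online learner with mistake bound $M$ into an algorithm that comes within a factor $1+\delta$ of the best margin error after roughly $(1/\delta)^M$ trials. Meeting the benchmark exactly takes $\delta\approx 1/m$, which again gives about $m^{1/\mu^2}$ trials. To our knowledge this is the best bound available. A better online learner will not reduce it, because $\lfloor 1/\mu^2\rfloor$ orthonormal points are shattered with margin $\mu$.

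In the other direction, the same authors [5] reduced $k$-Clique to the problem with $\mu=\Theta(1/\sqrt k)$. By [4], an exponent $o(1/\mu^2)$ would therefore refute the Exponential Time Hypothesis. Faster algorithms exist if the output need not be a half-space [14], or if it may make more errors [5, 6]. For the problem as posed in [2], what remains open is the constant in front of $1/\mu^2$.

We lower this constant from $1$ to $1/4$:

> For every fixed $\mu>0$, a randomized algorithm produces a list of $m^{1/(4\mu^2)+o(1)}$ half-spaces, in time $O(mn)$ per member, whose best member meets the $\mu$-margin benchmark with high probability. The list depends only on the unlabeled points. Among such lists the exponent is exactly optimal when $1/(4\mu^2)$ is an integer, and within an additive $1$ of optimal otherwise.

This statement is for points on the unit sphere. For points of arbitrary norms, the upper bound is unchanged for hyper-planes through the origin, and it grows by at most a factor $m$ for general ones.

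The earlier exhaustive searches look for a candidate that is correct on *every* point counted by the benchmark. We show that lists which guarantee such a candidate cannot have a leading constant below $1/e\approx0.368$. Our algorithm uses the fact that only the *number* of correct points matters: random noise picks up points that the benchmark does not count, and these pay for points that are lost.

Informally, the constant $1/4$ arises as follows. Let the current weight vector misclassify a counted point at depth $s\ge0$. Correcting it reduces the squared distance to the target vector by $(\mu+s)^2$. Now add Gaussian noise, as strong as possible while leaving points at distance $\mu$ undisturbed. It flips a point at depth $s$ with probability about $m^{-s^2/\mu^2}$. If the noisy vectors do not already succeed, then at some depth $s$ the counted points make up a fraction of about $m^{-\min(s,\mu)^2/\mu^2}$ or more, and one of them can be guessed. The cost in the exponent per unit of progress is
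$$\frac{\min(s,\mu)^2}{\mu^2(\mu+s)^2}\le\frac1{4\mu^2}.$$

Several ingredients are borrowed. Feeding randomly guessed examples to an online learner is the method of [6], the closest earlier work. Our update is the projection step of the relaxation method [11]. Gaussian perturbations of a margin classifier are familiar from PAC-Bayes bounds [10]. Selecting points on which random hypotheses disagree is the idea of query by committee [13], and we draw the noise by the sampling device of Karp and Luby [9]. The new part is the trade-off between rounding and guessing in Lemmas 3.2–3.4.

Our algorithm is randomized, whereas that of [2] is deterministic, and the gain is asymptotic in $m$. We do not prove that $1/4$ is optimal among all algorithms. For those we obtain only a conditional lower bound of $1/35$ on the constant.

## 2 Definitions and Notation

A *sample* is a sequence $S=((x_1,\eta_1),\dots,(x_m,\eta_m))$ with $x_i\in\Re^n\setminus\{0\}$ and $\eta_i\in\{+1,-1\}$. Norms are Euclidean, and $0<\mu\le1$ throughout. For $w\ne0$, the hyper-plane $h(w,t)$ classifies $(x,\eta)$ *correctly* if $\eta(\langle w,x\rangle-t)>0$. Following the normalization of [2], it does so *with margin $\mu$* if
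$$\eta(\langle w,x\rangle-t)\ge\mu\|w\|\|x\|.$$
Let $\mathrm{profit}(h|S)$ and $\mathrm{profit}(h|S,\mu)$ be the fractions of $S$ that $h$ classifies correctly, and correctly with margin $\mu$. Put $\mathrm{opt}_\mu(S)=\max_h\mathrm{profit}(h|S,\mu)$. A hyper-plane $h$ is a *$\mu$-margin approximation* for $S$ if $\mathrm{profit}(h|S)\ge\mathrm{opt}_\mu(S)$. We treat two problems from [2].

**Best Separating Hyper-plane, BSH$[\mu]$.** Given $S$, find a $\mu$-margin approximation.

**Best Separating Homogeneous Hyper-plane, BSHH$[\mu]$.** The same task, with $t=0$ required both in the output and in the definition of $\mathrm{opt}_\mu$.

We write $y_+=\max(y,0)$, and $Q(\tau)$ for the probability that a standard normal variable is at least $\tau$. For $s\ge0$,
$$\frac{e^{-(s+1)^2/2}}{\sqrt{2\pi}}\le Q(s)\le e^{-s^2/2}.\tag{1}$$
The lower bound follows by integrating the density over $[s,s+1]$.

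Running times count arithmetic operations, random draws, and evaluations of elementary functions, $Q$ and $Q^{-1}$. Precision is discussed at the end of Section 3.

### 2.1 Two kinds of candidate lists

**Definition 2.1** *A* label-blind scheme of size $L$ *is a randomized algorithm that receives $x_1,\dots,x_m$ and outputs at most $L$ hyper-planes. For every labeling of the points, the output must contain a $\mu$-margin approximation with probability at least $1/2$.*

Returning the most profitable member of the list gives a randomized $\mu$-margin successful algorithm. Repeating the scheme $r$ times lowers its failure probability to $2^{-r}$.

**Definition 2.2** *A list of hyper-planes is a* $\mu$-cover *of $S$ if, for every hyper-plane $h$, some member of the list classifies correctly all the examples that $h$ classifies with margin $\mu$.*

Exhaustive search over small subsamples, or over Perceptron runs, produces a $\mu$-cover. Such a search becomes label-blind if it also tries all labelings of the few selected points, which costs a factor depending only on $\mu$.

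## 3 Faster $\mu$-margin successful learning algorithms

We prove a more general result that allows an additive error $\varepsilon\in(0,1]$. The exact problem will be the case $\varepsilon=1/m$. Fix the parameters
$$\lambda=\sqrt{2\ln(1/\varepsilon)}+8,\qquad \sigma=\frac{\mu}{\lambda+1},\qquad B=\frac1{8\sigma^2}=\frac{\bigl(\sqrt{2\ln(1/\varepsilon)}+9\bigr)^2}{8\mu^2}.\tag{2}$$
Note that $\lambda\sigma=\mu-\sigma$. Let $a_i=x_i/\|x_i\|$.

We first reduce to the case of a known threshold. Let $\nu\le m$ be the number of distinct values among the norms $\|x_i\|$, and define
$$\mathcal T=\{j\sigma\|x_i\| : 1\le i\le m,\ j\in\mathbb Z,\ |j|\le2/\sigma\}.$$
Then $|\mathcal T|=O(\nu\sqrt B)$.

**Claim 3.1** *For every unit vector $u$ and every $t\in\Re$ there is a $t'\in\mathcal T$ such that each example that $h(u,t)$ classifies with margin $\mu$ satisfies*
$$\eta_i\bigl(\langle u,a_i\rangle-t'/\|x_i\|\bigr)\ge\lambda\sigma .$$

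**Proof.** By negating $u$, $t$ and the labels if necessary, assume $t\ge0$. Let $t'$ be the largest element of $\mathcal T\cap[0,t]$, and consider an example classified with margin $\mu$.

If $t\le2\|x_i\|$, then $0\le t-t'\le\sigma\|x_i\|$, so the margin drops by at most $\sigma$. If $t>2\|x_i\|$, then $\eta_i=-1$ and $t'\ge(2-\sigma)\|x_i\|$. The left-hand side is then at least $1-\sigma\ge\mu-\sigma$. $\bullet$

The core of the algorithm is a random walk. It receives the unit vectors $a_i$ and real offsets $b_i$, which will be $t'/\|x_i\|$. It does not receive the labels.

**Procedure WALK.** Set $w_0=0$ and $K=\lceil2B\rceil+1$. For $j=0,\dots,K-1$, put $w=w_j$ and compute
$$\tau_i=\frac{\langle w,a_i\rangle-b_i}{\sigma},\qquad q_i=Q(|\tau_i|)+\varepsilon,\qquad Z=\sum_{i=1}^m q_i .$$
Then perform two steps, each with fresh randomness.

1. *Rounding.* Draw an index $i$ with probability $q_i/Z$. With probability $\varepsilon/q_i$, let $g$ be a standard Gaussian vector in $\Re^n$. Otherwise let $g$ be a standard Gaussian vector conditioned on $|\langle g,a_i\rangle|>|\tau_i|$. Output both $w+\sigma g$ and $w-\sigma g$.
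2. *Guessing.* Draw a new index $i$ with probability $q_i/Z$, and a uniform sign $\zeta\in\{+1,-1\}$. Set
$$w_{j+1}=w+\zeta\sigma(\lambda-\zeta\tau_i)_+\,a_i .$$

The conditioning affects only the component of $g$ along $a_i$, which can be sampled using $Q^{-1}$. Each iteration therefore takes time $O(mn)$.

For the analysis, fix labels $\eta_i$, a vector $u$ with $\|u\|\le1$, and a set $I$ of indices such that
$$\eta_i(\langle u,a_i\rangle-b_i)\ge\lambda\sigma\qquad\text{for all } i\in I.\tag{3}$$
A vector $v$ is *right on $i$* if $\eta_i(\langle v,a_i\rangle-b_i)>0$. It *succeeds* if it is right on more than $|I|-\varepsilon m$ of the $m$ indices.

The first lemma says that rounding can fail only if the errors on $I$ are substantial compared with the total weight $Z$.

**Lemma 3.2** *For every $w$, the probability that neither output of the rounding step at $w$ succeeds is at most*
$$\frac2Z\sum_{i\in I}Q(\eta_i\tau_i).$$

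**Proof.** Let $\gamma$ be the standard Gaussian measure on $\Re^n$, and let
$$F(g)=\{i:|\langle g,a_i\rangle|>|\tau_i|\}.$$
Under $\gamma$, the event $i\in F(g)$ has probability $2Q(|\tau_i|)$. So the vector $g$ drawn in the rounding step has the following density with respect to $\gamma$:
$$\sum_{i=1}^m\frac{q_i}{Z}\left(\frac{\varepsilon}{q_i}+\frac{Q(|\tau_i|)}{q_i}\cdot\frac{\mathbf 1[i\in F(g)]}{2Q(|\tau_i|)}\right)=\frac{\varepsilon m+|F(g)|/2}{Z}.\tag{4}$$

Let $W(g)$ count the indices in $I$ on which $w+\sigma g$ is not right. Let $G(g)$ count the indices outside $I$ on which it is right. This vector is right on $|I|-W(g)+G(g)$ indices, so it fails exactly when $W(g)\ge G(g)+\varepsilon m$.

For $i\in F(g)$, the numbers $\tau_i+\langle g,a_i\rangle$ and $\tau_i-\langle g,a_i\rangle$ are nonzero and have opposite signs. Hence exactly one of $w\pm\sigma g$ is right on $i$, whatever the label is. It follows that
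$$W(g)+W(-g)\ge|F(g)\cap I|.$$
If both vectors fail, it also follows that
$$W(g)+W(-g)\ge G(g)+G(-g)+2\varepsilon m\ge|F(g)\setminus I|+2\varepsilon m.$$
Averaging the two bounds gives $W(g)+W(-g)\ge\varepsilon m+|F(g)|/2$.

Thus, wherever both vectors fail, the density (4) is at most $(W(g)+W(-g))/Z$. Integrate with respect to $\gamma$ and use
$$\mathbf E_\gamma W(g)=\mathbf E_\gamma W(-g)=\sum_{i\in I}Q(\eta_i\tau_i).\qquad\bullet$$

The next inequality compares the error probability at a point with the chance of guessing that point and the progress the guess makes. It is the source of the constant $1/4$.

**Lemma 3.3** *For every real $\tau$,*
$$\bigl(Q(|\tau|)+\varepsilon\bigr)\exp\!\left(\frac{(\lambda-\tau)_+^2}{8}\right)\ge16\,Q(\tau).$$

**Proof.** Put $\rho=\lambda-8\ge0$, so that $\varepsilon=e^{-\rho^2/2}$. There are four cases.

- If $\tau\ge\rho+3$, then (1) gives $Q(\tau)\le\varepsilon e^{-9/2}<\varepsilon/16$.
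- If $0\le\tau<\rho+3$, then $Q(|\tau|)=Q(\tau)$, and the exponential factor is at least $e^{25/8}>16$.
- If $\tau=-s$ with $0<s\le\rho$, then $\lambda-\tau\ge2(s+4)$. By (1), the left-hand side is at least
$$\frac{e^{((s+4)^2-(s+1)^2)/2}}{\sqrt{2\pi}}\ge\frac{e^{15/2}}{\sqrt{2\pi}}>16.$$
- If $\tau<-\rho$, then $\lambda-\tau\ge2(\rho+4)$. The left-hand side is at least $\varepsilon e^{(\rho+4)^2/2}\ge e^8>16$.

In the last two cases the claim follows because $Q(\tau)\le1$. $\bullet$

Call $w$ *promising* if the rounding step at $w$ outputs a successful vector with probability at least $1/2$. We measure progress by the potential
$$\Phi(w)=\exp\bigl(-B\|w-u\|^2\bigr).$$

**Lemma 3.4** *If $w$ is not promising, then the result $w'$ of the guessing step at $w$ satisfies $\mathbf E\,\Phi(w')\ge2\Phi(w)$.*

**Proof.** By Lemma 3.2, $\sum_{i\in I}Q(\eta_i\tau_i)\ge Z/4$.

Suppose the step draws an index $i\in I$ together with the sign $\zeta=\eta_i$. For each $i\in I$ this has probability $q_i/(2Z)$. Then $w'$ is the orthogonal projection of $w$ onto the convex set
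$$\{v:\eta_i(\langle v,a_i\rangle-b_i)\ge\lambda\sigma\},$$
which contains $u$ by (3). Consequently
$$\|w'-u\|^2\le\|w-u\|^2-\|w'-w\|^2=\|w-u\|^2-\sigma^2(\lambda-\eta_i\tau_i)_+^2 .$$
All other outcomes contribute nonnegatively to $\mathbf E\,\Phi(w')$. Since $B\sigma^2=1/8$, Lemma 3.3 with $\tau=\eta_i\tau_i$ gives
$$\frac{\mathbf E\,\Phi(w')}{\Phi(w)}\ge\sum_{i\in I}\frac{q_i}{2Z}\exp\!\left(\frac{(\lambda-\eta_i\tau_i)_+^2}{8}\right)\ge\frac8Z\sum_{i\in I}Q(\eta_i\tau_i)\ge2.\qquad\bullet$$

**Lemma 3.5** *WALK outputs a successful vector with probability at least $e^{-B}/4$.*

**Proof.** Let $T$ be the first $j\le K$ for which $w_j$ is promising, with $T=\infty$ if there is none. Put $M_j=\mathbf E[\Phi(w_j)\mathbf 1[T\ge j]]$. For $j<K$, Lemma 3.4 and the bound $\Phi\le1$ give
$$M_{j+1}\ge2\,\mathbf E\bigl[\Phi(w_j)\mathbf 1[T>j]\bigr]\ge2\bigl(M_j-\Pr[T=j]\bigr).$$
In other words, $M_j\le\Pr[T=j]+M_{j+1}/2$. We iterate this, using $M_0=\Phi(0)\ge e^{-B}$ and $M_K\le1$, and obtain
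$$e^{-B}\le\Pr[T<K]+2^{-K}.$$
The choice of $K$ ensures $2^{-K}\le e^{-B}/2$, so $\Pr[T<K]\ge e^{-B}/2$. On this event, the rounding step at $w_T$ succeeds with conditional probability at least $1/2$. $\bullet$

Combining the walk with Claim 3.1 yields the general result.

**Theorem 3.6** *Let $\mu,\varepsilon\in(0,1]$ and let $B$ be as in (2). There is a randomized algorithm that reads only $x_1,\dots,x_m$ and outputs $L$ hyper-planes in time $O(Lmn)$, with the following guarantee. For every labeling, with probability at least $1/2$, some listed $h$ satisfies*
$$\mathrm{profit}(h|S)>\mathrm{opt}_\mu(S)-\varepsilon .$$
*Here $L=O(Be^B)$ for homogeneous hyper-planes and $L=O(\nu B^{3/2}e^B)$ for general ones.*

**Proof.** For each $t'\in\mathcal T$, run WALK independently $\lceil4e^B\rceil$ times with offsets $b_i=t'/\|x_i\|$. For each output $v$, which is nonzero almost surely, list $h(v,t')$. In the homogeneous case use only $t'=0$. Each run has $2K=O(B)$ outputs, which gives the bounds on size and time.

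Fix a labeling. Let $h(u,t)$, with $\|u\|=1$, attain $\mathrm{opt}_\mu(S)$, and let $I$ index the examples that it classifies with margin $\mu$. By Claim 3.1, condition (3) holds for some $t'\in\mathcal T$. In the homogeneous case it holds for $t'=0$. By Lemma 3.5, with probability at least $1-1/e$ one of the runs for this $t'$ outputs a successful $v$. Finally, $v$ is right on $i$ exactly when $h(v,t')$ classifies $(x_i,\eta_i)$ correctly. $\bullet$

Profits are integer multiples of $1/m$. So for $\varepsilon=1/m$, the strict inequality in Theorem 3.6 says that $h$ is a $\mu$-margin approximation. For $m\ge2$ we then have
$$e^B=m^{1/(4\mu^2)}\exp\bigl(O(\sqrt{\ln m}\,/\mu^2)\bigr),$$
with an absolute implied constant. This proves our main result.

**Theorem 3.7** *For every fixed $\mu\in(0,1]$, there is a label-blind scheme of size $m^{1/(4\mu^2)+o(1)}$ for BSHH$[\mu]$, and likewise for BSH$[\mu]$ on the unit sphere. Both problems have randomized $\mu$-margin successful algorithms with running time*
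$$n\cdot m^{\frac1{4\mu^2}+1+o(1)}.$$
*For BSH$[\mu]$ on arbitrary points, the same bounds hold with one additional factor of $m$.*

The same exponent carries over to learning from random examples.

**Corollary 3.8** *Fix $\mu\in(0,1]$, and let $D$ be any distribution on $(\Re^n\setminus\{0\})\times\{+1,-1\}$. In time $n^2(1/\varepsilon)^{1/(4\mu^2)+2+o(1)}$ one can find, with probability at least $2/3$, a homogeneous half-space whose error under $D$ exceeds the least $\mu$-margin error of a homogeneous half-space by at most $\varepsilon$.*

**Proof.** Draw $m=O(n/\varepsilon^2)$ examples. With probability at least $0.9$, the errors of all homogeneous half-spaces are estimated to within $\varepsilon/3$ (by VC uniform convergence), and so is the margin error of an optimal comparator (by Hoeffding's inequality). Apply Theorem 3.6 three times with accuracy $\varepsilon/3$, and return the best candidate on the sample. $\bullet$

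**Precision.** Exact real arithmetic is not essential. Moving $w$ by $\delta$ changes each $q_i$ by at most $\delta/\sigma$, while $Z\ge\varepsilon m$. The law of the index and, by (4), the law of $g$ therefore change by $O(\delta/(\sigma\varepsilon))$ in total variation. Each update is a projection, so numerical errors accumulate only additively. The density (4) is at most $1+1/(2\varepsilon)$, so an output lies within $\delta$ of one of the $m$ boundaries $\langle v,a_i\rangle=b_i$ with probability $O(m\delta/(\sigma\varepsilon))$. Hence running WALK with $O(B+\log(mn/\varepsilon))$ bits after the binary point preserves Lemma 3.5 up to a factor $2$.

## 4 Lower Bounds

We complement the algorithm with three lower bounds. The first shows that its exponent is the right one for label-blind schemes.

**Theorem 4.1** *Let $k=\lfloor1/(4\mu^2)\rfloor$ and $m\ge k\ge1$. There are $m$ unit vectors on which every label-blind scheme for BSH$[\mu]$ has size at least $\frac12\binom mk$. The same holds for BSHH$[\mu]$ with $k=\lfloor(1-\mu)^2/(4\mu^2)\rfloor$.*

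**Proof.** For each $k$-element set $A\subseteq\{1,\dots,m\}$, consider the labeling that is positive exactly on $A$. Let $e_0,e_1,\dots,e_m$ be orthonormal.

For BSH take $x_i=e_i$. The unit vector $u=k^{-1/2}\sum_{i\in A}e_i$ with threshold $t=1/(2\sqrt k)$ classifies every point with margin $1/(2\sqrt k)\ge\mu$.

For BSHH put $c=1+2\sqrt k\le1/\mu$, and take
$$x_i=\sqrt{1-1/c}\;e_i-\sqrt{1/c}\;e_0,\qquad u=\mu\sqrt c\;e_0+\frac{2\mu}{\sqrt{1-1/c}}\sum_{i\in A}e_i .$$
Then $\langle u,x_i\rangle$ equals $\mu$ on $A$ and $-\mu$ off $A$. Since $4k=(c-1)^2$, we have $\|u\|=\mu c\le1$.

In both cases $\mathrm{opt}_\mu=1$, so a $\mu$-margin approximation must reproduce the labeling. A list of size $L$ reproduces at most $L$ labelings, while each of the $\binom mk$ labelings must be reproduced with probability at least $1/2$. $\bullet$

Theorems 3.7 and 4.1 together give the following.

**Corollary 4.2** *If $1/(4\mu^2)$ is an integer, then the least worst-case size of a label-blind scheme for BSH$[\mu]$ on $m$ points of the unit sphere is $m^{1/(4\mu^2)+o(1)}$.*

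Our second bound concerns covers, which may depend on the labels. It relies on the $\varepsilon$-net theorem.

**Theorem 4.3 [Blumer, Ehrenfeucht, Haussler and Warmuth, [3]]** *Consider a well-behaved family of measurable sets of VC dimension $d$ in a probability space, and let $0<p<1/2$. There is a set of $O((d/p)\log(1/p))$ points that meets every member of measure at least $p$.*

Here "well-behaved" is a measurability condition. Intersections of two half-spaces of $\Re^n$ satisfy it, and they have VC dimension $O(n)$.

**Theorem 4.4** *Fix $0<\mu<e^{-1/2}$. There are samples on the unit sphere, of arbitrarily large size $m$, all of whose $\mu$-covers have at least $m^{1/(e\mu^2)-1}$ members. This holds even if only homogeneous hyper-planes need to be covered.*

**Proof.** Define $\theta\in(0,\pi/2)$ by $\sin\theta=e^{-1/2}$, and put $r=\mu/\sin\theta<1$. Let $n\to\infty$. For unit vectors $u,w$, consider the wedge
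$$V(u,w)=\{x\in S^{n-1}:\langle u,x\rangle\ge\mu,\ \langle w,x\rangle\le0\}.$$

Suppose the angle $\varphi$ between $u$ and $w$ is at least $\theta$. Choose coordinates in which $u=e_1$ and $w=\cos\varphi\,e_1+\sin\varphi\,e_2$. The wedge contains every $x\in S^{n-1}$ whose first two coordinates $y=(y_1,y_2)$ satisfy $y_1\ge\mu$ and $y_2\le-y_1\cot\theta$, because then
$$\langle w,x\rangle\le y_1\sin(\theta-\varphi)/\sin\theta\le0.$$
These two conditions define a planar sector of angle $\theta$ whose apex has norm $r$. Under the uniform measure on the sphere, $y$ has density $\frac{n-2}{2\pi}(1-\|y\|^2)^{(n-4)/2}$. Integrating over the part of the sector within distance $1/n$ of its apex shows that the wedge has measure at least
$$\frac{\theta}{2n^2}\cdot\frac{n-2}{2\pi}\bigl(1-(r+1/n)^2\bigr)^{(n-4)/2}=(1-r^2)^{n/2}e^{-o(n)} .$$

By Theorem 4.3, some set $X$ of at most $(1-r^2)^{-n/2}e^{o(n)}$ points meets all wedges with $\varphi\ge\theta$. Close $X$ under negation and let $S=X\times\{+1,-1\}$. The size $m$ of $S$ obeys the same bound.

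Suppose $h(w,t)$, with $\|w\|=1$, is correct on all examples that $h(u,0)$ classifies with margin $\mu$. If $x\in X$ and $\langle u,x\rangle\ge\mu$, then both $(x,+1)$ and $(-x,-1)$ are such examples, and so $\langle w,x\rangle>|t|\ge0$. Hence $X$ misses $V(u,w)$, and the angle between $u$ and $w$ is less than $\theta$.

It follows that the caps of angular radius $\theta$ around the normals of a $\mu$-cover exhaust the sphere. Each cap has measure $O(\sqrt n)\sin^{n-3}\theta=e^{-n/2+o(n)}$. So the number of members of the cover is at least
$$e^{n/2-o(n)}\ge m^{\,1/\ln(1/(1-r^2))-o(1)}.$$
Since $\ln\frac1{1-r^2}<\frac{r^2}{1-r^2}$, this exponent eventually exceeds $1/r^2-1=1/(e\mu^2)-1$. Finally $m\to\infty$, because every sample has a cover with at most $2^m$ members. $\bullet$

For $\mu\le1/3$ we have $1/(e\mu^2)-1>1/(4\mu^2)$. On these samples, therefore, the lists of Theorem 3.7 are smaller than every cover by a power of $m$.

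We end with unrestricted algorithms. The next result is a version of the clique reduction of Diakonikolas, Kane and Manurangsi [5], with a graph encoding of the kind used in [8]. We add only the explicit constant.

**Proposition 4.5** *Suppose there is a constant $C$ such that, for every fixed $\mu$, BSH$[\mu]$ can be solved in randomized time $O\bigl((mn)^Cm^{1/(35\mu^2)}\bigr)$. Then, for every fixed $k$, $k$-Clique on $N$ vertices can be solved in randomized time $O(N^{0.6662k+3C})$.*

**Proof.** Take a positive example $e_v$ for every vertex $v$. Take a negative example $(e_v+e_{v'})/2$ for each of the $M$ non-adjacent pairs $\{v,v'\}$. Then $n=N$ and $m\le N^2$. Set $\mu=1/((2+\sqrt2)\sqrt k)$.

If $A$ is a $k$-clique, let $u=k^{-1/2}\sum_{v\in A}e_v$ and $t=k^{-1/2}-\mu$. The $k$ positive examples from $A$ have margin $\mu$. Every negative example has norm $1/\sqrt2$ and at most one endpoint in $A$, so its margin is at least $\sqrt2\,(t-k^{-1/2}/2)=\mu$. A $\mu$-margin approximation is therefore correct on at least $M+k$ examples.

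Conversely, let a hyper-plane be correct on at least $M+k$ examples. Let $P$ be the set of vertices whose positive examples it classifies correctly, and let $f$ be the number of non-adjacent pairs inside $P$. By convexity, the midpoints of these $f$ pairs are misclassified, so $|P|-f\ge k$. Deleting one vertex from each such pair leaves a clique of size at least $k$.

One call to the algorithm thus decides $k$-Clique. The time bound follows from $2(2+\sqrt2)^2/35<0.6662$. $\bullet$

The $k$-Clique hypothesis asserts that time $N^{(\omega/3-o(1))k}$ is necessary, where $\omega\ge2$ is the exponent of matrix multiplication. Since $0.6662<2/3$, its randomized form places the best constant in front of $1/\mu^2$ for BSH$[\mu]$ between $1/35$ and $1/4$. By Theorem 4.1, any algorithm that goes below $1/4$ by testing a list of candidates must use the labels to build that list.
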